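\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\CR}{\textsc{cr}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Online Energy Minimization Under Peak Age of Information Constraints with Multiple Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any number of sources share one speed-scalable link on which transmissions can be paused and resumed. Source $i$ generates packets of a known size $W_i$ at arbitrary times, and its age of information (AoI) must not exceed $D_i$ over a known horizon. Power is an increasing, convex and superlinear function $P$ of the speed. We show that not knowing the generation times costs only a constant factor and an \emph{additive} amount of speed, proportional to the load $\Lambda=\sum_iW_i/D_i$. Specifically, a causal policy uses at most $8$ times the energy that any feasible offline schedule would use if its speed were raised by $3\Lambda$ throughout. With a lower bound for three sources, this determines the optimal competitive ratio over systems of load at most $\Lambda$, up to a fixed polynomial, for every such $P$. The ratio is finite exactly when $P(s+1)=O(P(s))$ for large $s$ and $P(2s)=O(P(s))$ for small $s$. For $P(s)=2^s-1$ it lies between $2^\Lambda$ and $56\cdot8^\Lambda$. We also find the extra peak speed that a causal policy needs in order to serve every input that is feasible offline at a given peak speed. When each source carries a vanishing share of the load, its worst-case value is $(1+o(1))\Lambda$.
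\end{abstract}

\section{Introduction}

A controller that acts on remote measurements needs them to be recent. The age of information (AoI) \cite{kaul} of a source is the time since the generation of its newest delivered packet, and safety-critical systems place a hard threshold on it. Faster transmission lowers the age, but power grows convexly with speed. The transmitter must therefore decide which packets to send and how fast, without knowing when the next ones will appear.

Saurav and Vaze \cite{sv} formulated this problem for one source with packet size $W$, threshold $D$ and arbitrary generation times. With $\hat s=W/D$, they gave a policy with competitive ratio at most $2P(3\hat s)/P(\hat s)+1$. They also gave lower bounds, such as $0.13\cdot2^{0.14\hat s}$ for the Shannon power function $P(s)=2^s-1$.

The links that motivate the problem, such as vehicle buses, carry many sources with different packet sizes and thresholds. Sharing changes the problem. With one source, a high speed is needed only when a packet appears just before the age expires, and then the offline optimum has no choice either. With several sources, a large urgent packet overlaps many updates of the others. The transmitter then faces a deadline scheduling problem at arbitrarily high speeds, and for the Shannon function general deadline scheduling has no bounded competitive ratio.

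We show that AoI constraints are easier than general deadlines. A causal policy falls behind the offline optimum only by an additive amount of speed. This amount depends neither on the number of sources nor on how high the speeds become.

\subsection{Prior Work}

\paragraph{Speed scaling with deadlines} Yao, Demers and Shenker \cite{yds} introduced this problem. Bansal, Kimbrel and Pruhs \cite{bkp} proved the ratios $\alpha^\alpha$ and $2(\alpha/(\alpha-1))^\alpha e^\alpha$ for $P(s)=s^\alpha$, and showed that the optimal deterministic ratio for peak speed is $e$. Guarantees for online covering with convex costs \cite{azar} likewise depend on the degree of the cost function. For the Shannon function, Deshmukh and Vaze \cite{dv} showed that uncertainty about a single packet makes the ratio unbounded. They obtained the ratio $1+\log n$ when it is known that $n$ equal packets with a common deadline will arrive, and a ratio of $3$ for that case is reported in \cite{sv}. Like them, we exploit advance knowledge of outstanding work. In our problem, however, the number of packets to be sent is unknown and their deadlines appear online.

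\paragraph{AoI with multiple sources} Competitive guarantees are known for average AoI with stochastic arrivals \cite{svmulti}, and for maximum AoI with adversarial channels and packets that are always fresh \cite{bs}. Hard thresholds have been studied through schedulability at a fixed speed \cite{li,xr} and through regret \cite{zm}. We know of no competitive guarantee for energy with hard thresholds, arbitrary generation times and more than one source.

\paragraph{Ideas that we use} Our packet selection rule adapts the $D/3$ rule of \cite{sv}. Splitting a threshold into a waiting time and a service window also appears in real-time databases \cite{xr} and broadcast scheduling \cite{cm}. The covering step in our energy analysis is the usual one behind the Hardy--Littlewood maximal inequality, which \cite{bkp} brought to speed scaling. Grouping sources by rounded periods comes from pinwheel scheduling \cite{holte}.

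\subsection{Our Contributions}

Packet sizes, thresholds, initial ages and the horizon $T$ are known, and transmissions can be paused and resumed. The function $P$ is increasing, convex and superlinear, with $P(0)=0$. Let $\Lambda=\sum_iW_i/D_i$.

1) We give a deterministic causal policy whose energy is at most
\[
8\int_0^TP\big(s^\star(t)+3\Lambda\big)\,dt,
\]
where $s^\star$ is the speed of any feasible offline schedule (Theorem \ref{thm:ub}).

2) Let $\CR^\star(\Lambda)$ be the best competitive ratio that can be guaranteed for all systems of load at most $\Lambda$, and put
\begin{equation}\label{eq:gamma}
\Gamma(\Lambda)=\sup_{s>0}\frac{P(s+\min\{s,\Lambda\})}{P(s)}.
\end{equation}
We prove that
\begin{equation}\label{eq:char}
\Gamma(\Lambda)^{1/10}-1\ \le\ \CR^\star(\Lambda)\ \le\ 16\,\Gamma(\Lambda)^4 .
\end{equation}
For the Shannon function, $2^\Lambda\le\CR^\star(\Lambda)\le56\cdot8^\Lambda$. The lower bounds hold for randomized policies and use at most three sources, one of them with a large packet size and a large threshold. Thus exponential growth is the fastest for which the load controls the ratio. For one source there is no such limit \cite{sv}, and the constants in the upper bound of \cite{sv} are better than ours.

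3) Suppose that the input is feasible offline with a known peak speed $S$. Then a causal policy is feasible with peak speed $S+3\Lambda$. If every source carries a sufficiently small share of the load, then $S+(1+\epsilon)\Lambda$ suffices, while $S+(1-\epsilon)\Lambda$ does not in general (Theorem \ref{thm:peak}). For such systems, the term $3\Lambda$ in 1) improves to $2(1+\epsilon)\Lambda$ (Theorem \ref{thm:light}).

4) Known packet sizes are necessary. If the sizes at one of two sources may vary by any factor $\zeta>1$, then for the Shannon function the ratio has no bound in terms of $\Lambda$ and $\zeta$ (Proposition \ref{prop:sizes}).

\section{System Model}\label{sec:model}

A node sends the packets of $N$ sources to a monitor during $[0,T]$. Source $i$ has packet size $W_i>0$, threshold $D_i>0$ and initial age $\Delta_i(0)\in[0,D_i)$. These numbers and $T$ form the \emph{system}, which is known in advance. The \emph{load} of source $i$ is $\lambda_i=W_i/D_i$, and $\Lambda=\sum_i\lambda_i$.

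We represent the initial age by a packet $0$, already delivered, with generation time $t_{i,0}=-\Delta_i(0)$. We call $t_{i,0}+D_i$ the \emph{initial deadline}. The source generates finitely many further packets at times in $[0,T]$, with $t_{i,0}<t_{i,1}<t_{i,2}<\cdots$. The \emph{input} $\sigma$ is the collection of these times.

A schedule assigns nonnegative integrable rates to packets that have been generated. It may pause, resume or abandon a packet. A packet is delivered when all its bits have been sent. If $s(t)$ is the total speed, the energy is $\int_0^TP(s(t))\,dt$.

Let $\mu_i(t)$ be the generation time of the newest packet of source $i$ delivered by time $t$. A schedule is \emph{feasible} if
\begin{equation}\label{eq:aoi}
\Delta_i(t)=t-\mu_i(t)\le D_i\qquad\text{for all $i$ and all $t\in[0,T]$.}
\end{equation}
Unlike \cite{sv}, we allow equality, so that a packet may finish exactly at its deadline.

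\begin{assumption}\label{as:P}
$P:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, $P(0)=0$, and $P(s)/s\to\infty$ as $s\to\infty$.
\end{assumption}

\begin{assumption}\label{as:input}
Every initial deadline is less than $T$. Whenever $t_{i,j}+D_i<T$, packet $j+1$ of source $i$ exists and $t_{i,j+1}<t_{i,j}+D_i$.
\end{assumption}

A source that fails the first condition of Assumption \ref{as:input} needs no service and can be deleted. An input that fails the second has no feasible schedule.

A policy $\pi$ is \emph{causal} if its rates at time $t$ depend only on the packets generated up to $t$. It must be feasible on every input, with probability one if it is randomized. Let $E_\pi(\sigma)$ be its expected energy, and let $E^\star(\sigma)$ be the infimum of the energies of feasible schedules. Define
\[
\CR_\pi=\sup_\sigma\frac{E_\pi(\sigma)}{E^\star(\sigma)},\qquad
\CR^\star(\Lambda)=\sup_{\text{systems of load at most }\Lambda}\ \inf_{\pi}\ \CR_\pi .
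\]

\subsection{An Equivalent Covering Constraint}

\begin{definition}
If $t_{i,j}+D_i<T$, the interval $[t_{i,j+1},\,t_{i,j}+D_i]$ is a \emph{request} of source $i$. For $0\le a<b<T$, the \emph{demand} $C(a,b)$ is the sum of $W_i$ over the sources $i$ that have at least one request contained in $[a,b]$.
\end{definition}

\begin{proposition}\label{prop:feas}
A schedule is feasible if and only if, whenever $t_{i,j}+D_i<T$, it delivers a packet of source $i$ newer than packet $j$ by time $t_{i,j}+D_i$. In particular, a feasible schedule sends a whole packet of source $i$ within each request of source $i$.
\end{proposition}
\begin{IEEEproof}
If no such packet is delivered, the age exceeds $D_i$ just after $t_{i,j}+D_i$. Conversely, suppose that \eqref{eq:aoi} fails at $t\le T$, with $\mu_i(t)=t_{i,j}$. Then $t_{i,j}+D_i<t\le T$, and nothing newer was delivered by $t_{i,j}+D_i$. Finally, a packet newer than packet $j$ cannot be started before $t_{i,j+1}$.
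\end{IEEEproof}

Our policy rests on the fact that the demand of an interval is known when the interval begins. Let $u_i(a)$ be the latest generation time among packet $0$ and the packets of source $i$ generated strictly before $a$. Let $\cI$ be the finite family of intervals $[a,b]$ such that some packet other than a packet $0$ is generated at $a$, and $b=u_i(a)+D_i<T$ for some $i$. By Assumption \ref{as:input}, these intervals have positive length.

\begin{lemma}\label{lem:known}
$C(a,b)$ is the sum of $W_i$ over the sources with $u_i(a)+D_i\le b$. Hence each member of $\cI$, with its demand, is known at its left endpoint. Every interval of positive demand contains a member of $\cI$ with the same demand.
\end{lemma}
\begin{IEEEproof}
Let $u_i(a)=t_{i,j}$. The requests of source $i$ that start at or after $a$ are those of index at least $j$. One of them ends by $b$ exactly when $t_{i,j}+D_i\le b$. For the last claim, move $a$ to the right until it meets the generation time of a packet other than a packet $0$. This changes no $u_i(a)$. Then lower $b$ to the largest value $u_i(a)+D_i$ that is at most $b$.
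\end{IEEEproof}

\subsection{Earliest Deadline First}

A \emph{job} is a packet together with a \emph{window} $[r,d]\subset[0,T)$, $r<d$, in which it is to be sent. For a finite set of jobs, let $V(a,b)$ be the total size of those whose windows lie in $[a,b]$. Earliest deadline first (EDF) at speed $v(t)$ serves the released unfinished job with the least $d$, and idles if there is none. We need the following classical fact \cite{horn}, for a speed that varies in time.

\begin{lemma}\label{lem:edf}
If $V(a,b)\le\int_a^bv(t)\,dt$ for all $0\le a<b<T$, then EDF at speed $v$ finishes every job within its window.
\end{lemma}
\begin{IEEEproof}
Suppose a deadline $b$ is missed. Let $a\le b$ be the last time at which all jobs with deadline at most $b$ and release time less than $a$ are finished. Then $a<b$. Throughout $(a,b]$, EDF works on jobs with windows in $[a,b]$, and it does not finish them. So $V(a,b)>\int_a^bv$.
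\end{IEEEproof}

\section{Limitations of a Causal Policy}

\begin{theorem}\label{thm:lb}
Let $\Lambda>0$. The following bounds hold also for randomized policies.
\begin{enumerate}
\item For every $S>0$, there is a system with three sources and load at most $\Lambda$ on which every causal policy has
\[
\CR_\pi\ge\frac{P(S+\min\{S,\Lambda\}/10)}{P(S)}-1 .
\]
Consequently, $\CR^\star(\Lambda)\ge\Gamma(\Lambda)^{1/10}-1$.
\item Let $P(s)=2^s-1$. For every $R<2^\Lambda$, there is a system with two sources and load at most $\Lambda$ on which every causal policy has $\CR_\pi>R$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}[Proof Sketch]
One source with a large packet and a large threshold keeps the link busy at speed $S$ while adding little load. In part 1, two other sources must be served one after the other. The policy cannot tell which of them is about to generate a newer packet, and a wrong guess costs an extra transmission. In part 2, the policy learns only at the last moment whether one transmission or two will be needed. The full proof is in Appendix \ref{app:lb}.
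\end{IEEEproof}

\section{A Layered Policy $\pi^\ell$}\label{sec:policy}

The policy has two separate rules. The first turns some packets into jobs, treating each source on its own. The second sets the speed, using only the demands.

\subsection{Packet Selection}

Fix a source and drop its index. Write $\nu(g)$ for the generation time that follows the generation time $g$. Start with $g_0=t_0$. For $k=1,2,\dots$, as long as $g_{k-1}+D<T$, put
\begin{equation}\label{eq:select}
r_k=\max\{g_{k-1}+2D/3,\ \nu(g_{k-1})\},\qquad d_k=g_{k-1}+D,
\end{equation}
and let $g_k$ be the latest generation time that is at most $r_k$. Job $k$ is the packet generated at $g_k$, with window $[r_k,d_k]$. We have $g_k>g_{k-1}$, and $0\le r_k<d_k$ by Assumption \ref{as:input}. The job is known at time $r_k$.

\subsection{Choice of Speed}

Let $B=3\Lambda$ and $Q(s)=P(s+B)$. Write $Q'$ for the right derivative, and let $q=Q'(0)>0$. We cut the speed axis where the marginal power doubles:
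\[
\theta_k=\min\{s\ge0:\ Q'(s)\ge2^kq\},\qquad w_k=\theta_{k+1}-\theta_k,\qquad k=0,1,\dots
\]
By Assumption \ref{as:P}, every $\theta_k$ is finite. Also $\theta_0=0$ and $\theta_k\to\infty$. \emph{Layer} $k$ is either on, when it supplies speed $w_k$, or off. Layers with $w_k=0$ are ignored.

For $I=[a,b]\in\cI$, write $C(I)=C(a,b)$. We require layer $k$ to be on within $I$ for a total time of at least
\[
h_k(I)=\min\Big\{|I|,\ \frac{(C(I)-\theta_k|I|)^+}{w_k}\Big\}.
\]
The number $w_kh_k(I)/|I|$ is the length of $[0,C(I)/|I|]\cap[\theta_k,\theta_{k+1}]$. Therefore
\begin{equation}\label{eq:split}
\sum_kw_kh_k(I)=C(I).
\end{equation}

Each layer stays off for as long as it can. Let $A_k$ be the set of times at which layer $k$ is on. The \emph{slack} of $I=[a,b]$ in layer $k$ at time $t\in I$ is
\[
|A_k\cap[a,t]|+(b-t)-h_k(I).
\]
It is nonnegative at $t=a$, constant while the layer is on, and decreasing at unit rate while the layer is off. If it equals zero at some $t<b$, the layer is kept on throughout $[t,b]$, and we call $I$ \emph{tight} for layer $k$. The layer is off at all other times. Only finitely many layers are ever used, and each switches finitely often. By Lemma \ref{lem:known}, the rule is causal.

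Let $z(t)=\sum_kw_k\mathbf 1_{A_k}(t)$. The policy $\pi^\ell$ runs EDF on the jobs of all sources at speed $B+z(t)$.

\begin{theorem}\label{thm:ub}
Under Assumptions \ref{as:P} and \ref{as:input}, $\pi^\ell$ is feasible. For every input $\sigma$ and every feasible schedule for $\sigma$, with speed $s^\star$,
\begin{equation}\label{eq:main}
E_{\pi^\ell}(\sigma)\le8\int_0^TP\big(s^\star(t)+3\Lambda\big)\,dt .
\end{equation}
Moreover, $\CR_{\pi^\ell}\le16\,\Gamma(\Lambda)^4$. If $P(s)=2^s-1$, then $\CR_{\pi^\ell}\le56\cdot8^\Lambda$. If $P(s)=s^\alpha$ with $\alpha>1$, then $\CR_{\pi^\ell}\le8\cdot7^\alpha$.
\end{theorem}

\begin{corollary}
For every $\Lambda>0$, the bounds \eqref{eq:char} hold. In particular, $\CR^\star(\Lambda)$ is finite if and only if
\[
\limsup_{s\to\infty}\frac{P(s+1)}{P(s)}<\infty\qquad\text{and}\qquad\limsup_{s\to0^+}\frac{P(2s)}{P(s)}<\infty .
\]
\end{corollary}
\begin{IEEEproof}
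Since $\Gamma$ is nondecreasing, Theorems \ref{thm:lb} and \ref{thm:ub} give \eqref{eq:char}. The ratio in \eqref{eq:gamma} is continuous on $(0,\infty)$, so only its behavior at $0$ and $\infty$ matters for finiteness. At $\infty$, a step of length $\Lambda$ is covered by boundedly many steps of length $1$, and conversely.
\end{IEEEproof}

For example, when $P(s)=2^{s^2}-1$, the load bounds the ratio for one source \cite{sv} but not for three.

\section{Properties of a Feasible Offline Schedule}

Fix an input and a feasible schedule with speed $s^\star$.

\begin{lemma}\label{lem:demand}
For $0\le a<b<T$, we have $\int_a^bs^\star\ge C(a,b)$.
\end{lemma}
\begin{IEEEproof}
By Proposition \ref{prop:feas}, each source $i$ counted in $C(a,b)$ has $W_i$ bits sent within $[a,b]$.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
$\int_0^TP(s^\star)\ge TP(\Lambda/2)$.
\end{lemma}
\begin{IEEEproof}
Let $n_i$ be the number of packets of source $i$ that the schedule delivers. Then $n_i\ge1$, because the initial deadline is less than $T$. By \eqref{eq:aoi}, a delivery raises $\mu_i$ by at most $D_i$. Hence $T\le\mu_i(T)+D_i\le(n_i+1)D_i\le2n_iD_i$. So $\int_0^Ts^\star\ge\sum_in_iW_i\ge\Lambda T/2$, and Jensen's inequality finishes the proof.
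\end{IEEEproof}

\section{Proof of Theorem \ref{thm:ub}}\label{sec:proof}

\subsection*{Step 1: The Selected Jobs}

Finishing all jobs within their windows satisfies \eqref{eq:aoi}. Indeed, a generation time $g$ with $g+D<T$ lies in $[g_{k-1},g_k)$ for some job $k$. That job delivers a newer packet by $d_k\le g+D$, so Proposition \ref{prop:feas} applies.

\begin{lemma}\label{lem:count}
For $0\le a<b<T$, the jobs selected by \eqref{eq:select} satisfy
\begin{equation}\label{eq:count}
V(a,b)\le C(a,b)+B(b-a).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a source. Let $n$ be the number of its jobs with windows in $[a,b]$. Let $\chi=1$ if $[a,b]$ contains one of its requests, and $\chi=0$ otherwise. We show that
\begin{equation}\label{eq:n}
n\le\chi+3(b-a)/D .
\end{equation}
Multiplying by $W$ and summing over sources then gives \eqref{eq:count}.

Since $g_k$ is the latest generation time at $r_k$, we have $r_k<\nu(g_k)\le g_{k+1}\le r_{k+1}$. With \eqref{eq:select}, this gives
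\begin{equation}\label{eq:two}
r_{k+2}>r_k+2D/3,\qquad d_{k+2}>r_k+D .
\end{equation}
Both $r_k$ and $d_k$ increase with $k$, so the jobs in question are $k,\dots,k+n-1$ for some $k$. The case $n=0$ is trivial. If $n\ge2$, the request $[\nu(g_k),d_{k+1}]$ lies in $[a,b]$, so $\chi=1$.

Suppose $n\in\{1,2\}$. If $r_k=g_{k-1}+2D/3$, then $b-a\ge d_k-r_k=D/3$, and \eqref{eq:n} holds. Otherwise $r_k=\nu(g_{k-1})=g_k$. The window of job $k$ is then a request, which settles $n=1$. For $n=2$ we also have $b\ge d_{k+1}=r_k+D\ge a+D$, which gives \eqref{eq:n}.

If $n\ge3$, then \eqref{eq:two} gives
\[
b-a\ge d_{k+n-1}-r_k>D+\Big\lfloor\frac{n-3}2\Big\rfloor\frac{2D}3\ge\frac{(n-1)D}3 ,
\]
and \eqref{eq:n} follows because $\chi=1$.
\end{IEEEproof}

\subsection*{Step 2: Feasibility and Energy}

No slack ever becomes negative. Evaluating it at the right endpoint shows that $|A_k\cap I|\ge h_k(I)$ for all $I\in\cI$, with equality if $I$ is tight for layer $k$. By \eqref{eq:split}, $\int_Iz\ge C(I)$. By Lemma \ref{lem:known}, this extends to all intervals $[a,b]\subset[0,T)$. Now \eqref{eq:count} and Lemma \ref{lem:edf} show that every job finishes within its window. So $\pi^\ell$ is feasible, and its energy is at most $\int_0^TQ(z)$.

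We next compare the use of layer $k$ with the offline work above speed $\theta_k$. The intervals that are tight for layer $k$ cover $A_k$. Choose a minimal subfamily $\mathcal F$ with the same union. No point lies in three members of $\mathcal F$, because among three intervals with a common point, one is covered by the other two. By Lemma \ref{lem:demand},
\begin{equation}\label{eq:layer}
w_k|A_k|\le\sum_{I\in\mathcal F}w_kh_k(I)\le\sum_{I\in\mathcal F}\big(C(I)-\theta_k|I|\big)^+\le2\int_0^T(s^\star-\theta_k)^+ .
\end{equation}

At a given time, add the layers that are on in increasing order of $k$. Those preceding layer $k$ supply speed at most $\theta_k$. By convexity, layer $k$ therefore raises $Q$ by at most $Q(\theta_{k+1})-Q(\theta_k)\le2^{k+1}qw_k$. Together with \eqref{eq:layer}, this gives
\begin{equation}\label{eq:cost}
\int_0^TQ(z)\le TQ(0)+\sum_k2^{k+1}qw_k|A_k|\le TQ(0)+4\int_0^T\sum_{k\ge0}2^kq\,(s^\star-\theta_k)^+ .
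\end{equation}

Let $f(y)=\sum_{k\ge0}2^kq(y-\theta_k)^+$. If $m$ is the largest index with $\theta_m\le y$, the right derivative of $f$ at $y$ is less than $2^{m+1}q\le2Q'(y)$. Since $f(0)=0$, we get $f(y)\le2(Q(y)-Q(0))$. Substituting this in \eqref{eq:cost} yields
\begin{equation}\label{eq:B}
E_{\pi^\ell}(\sigma)\le8\int_0^TQ(s^\star)=8\int_0^TP(s^\star+B),
\end{equation}
which is \eqref{eq:main}. This step works for any $B>0$ and any causal selection of jobs that ensures \eqref{eq:aoi} and satisfies \eqref{eq:count}.

\subsection*{Step 3: The Competitive Ratio}

Starting from $s\ge\Lambda/2$, four applications of the map $s\mapsto s+\min\{s,\Lambda\}$ add at least $3\Lambda$. Hence, for all $s\ge0$,
\[
P(s+3\Lambda)\le\Gamma(\Lambda)^4P(\max\{s,\Lambda/2\})\le\Gamma(\Lambda)^4\big(P(s)+P(\Lambda/2)\big).
\]
By \eqref{eq:B} and Lemma \ref{lem:avg}, $\CR_{\pi^\ell}\le16\,\Gamma(\Lambda)^4$.

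For $P(s)=2^s-1$, we have $P(s+B)=2^BP(s)+P(B)$. Also $P(B)\le2^BB\ln2$ and $P(\Lambda/2)\ge(\Lambda/2)\ln2$. So for any $B\le3\Lambda$,
\begin{equation}\label{eq:shannon}
P(s+B)\le2^B\big(P(s)+6P(\Lambda/2)\big).
\end{equation}
By \eqref{eq:B} and Lemma \ref{lem:avg}, the ratio is at most $56\cdot2^B$.

For $P(s)=s^\alpha$, Lemma \ref{lem:avg} says that $\|s^\star\|_\alpha\ge T^{1/\alpha}\Lambda/2$. Minkowski's inequality gives $\|s^\star+3\Lambda\|_\alpha\le7\|s^\star\|_\alpha$, so the ratio is at most $8\cdot7^\alpha$. This completes the proof.

\section{Peak Transmit Power Constraint}

A limit on the power is a limit on the speed. Let $\Sigma(S)$ be the set of inputs that have a feasible schedule with speed at most $S$ at all times. We ask what peak speed a causal policy that knows $S$ needs in order to be feasible on all of $\Sigma(S)$. For one source, no extra speed is needed once $S\ge3\Lambda$ \cite{sv}. With many sources, the need for extra speed persists when $S$ is far larger than $\Lambda$.

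\begin{definition}
A system is \emph{$\delta$-light} if $\lambda_i\le\delta\Lambda$ for all $i$. This places no restriction on the ratios between thresholds.
\end{definition}

\begin{theorem}\label{thm:peak}
Under Assumptions \ref{as:P} and \ref{as:input}, the following hold.
\begin{enumerate}
\item For every system and every $S$, a causal policy with peak speed $S+3\Lambda$ is feasible and satisfies \eqref{eq:main} on all of $\Sigma(S)$.
\item For every $\epsilon>0$ there is a $\delta>0$ such that, for every $\delta$-light system and every $S$, a causal policy with peak speed $S+(1+\epsilon)\Lambda$ is feasible on all of $\Sigma(S)$.
\item For all $\epsilon,\delta,\Lambda>0$, there are a $\delta$-light system of load $\Lambda$ and a speed $S$ such that no causal policy with peak speed $S+(1-\epsilon)\Lambda$, even a randomized one, is feasible on all of $\Sigma(S)$.
\end{enumerate}
\end{theorem}
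\begin{IEEEproof}
For part 1, run $\pi^\ell$ with each $\theta_k$ replaced by $\min\{\theta_k,S\}$, so that $z\le S$. On $\Sigma(S)$, Lemma \ref{lem:demand} gives $C(I)\le S|I|$, so \eqref{eq:split} still holds. A layer of positive width keeps its original $\theta_k$, and its width does not grow. Hence \eqref{eq:layer} holds for each such layer, and \eqref{eq:cost} holds with the original $\theta_k$. Parts 2 and 3 are proved in Appendices \ref{app:light} and \ref{app:peaklb}.
\end{IEEEproof}

The policy in part 2 sends the newest packet of each source $i$ about once every $D_i$ time units, on a staggered calendar. These transmissions use speed about $\Lambda$. When the age would expire between two of them, it sends one more packet. The windows of these additional packets are non-overlapping requests, so the offline schedule must find room for just as many. The same selection improves the energy bound.

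\begin{theorem}\label{thm:light}
For every $\epsilon\in(0,1/2]$ there is a $\delta>0$ with the following property. Under Assumptions \ref{as:P} and \ref{as:input}, every $\delta$-light system has a feasible causal policy $\pi$ that satisfies \eqref{eq:main} with $2(1+\epsilon)\Lambda$ in place of $3\Lambda$. For $P(s)=2^s-1$, it has $\CR_\pi\le56\cdot4^{(1+\epsilon)\Lambda}$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:light}.
\end{IEEEproof}

\section{Arbitrary Packet Sizes}

For one source whose packet sizes vary by a factor $\zeta$, the ratio is bounded in terms of $P$, $\zeta$ and the load \cite{sv}. This fails for two sources. The argument adapts \cite[Remark 1]{dv}.

\begin{proposition}\label{prop:sizes}
Let $P(s)=2^s-1$, $\zeta>1$ and $\Lambda>0$. Consider systems with two sources in which a packet of source $1$ has size $W$ or $\zeta W$, revealed when it is generated. Over such systems of load at most $\Lambda$, computed with the larger size, the optimal competitive ratio is unbounded.
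\end{proposition}
\begin{IEEEproof}
Let $T=2$ and let both initial deadlines be $1$. Choose both thresholds to be at least $2$, and large enough that the load is at most $\Lambda$. Source $2$ generates one packet of size $\zeta W$ at time $0$. Source $1$ generates one packet at time $1/2$. A constant speed on $[0,1]$ is feasible offline: $(1+\zeta)W$ if this packet is small, and $2\zeta W$ if it is large.

Let $\gamma=(\zeta-1)W/2$, and let $v$ be the expected average speed of a causal policy on $[0,1/2]$. If $v\ge(1+\zeta)W+\gamma$, take the small packet. Otherwise take the large one, so that the expected average speed on $[1/2,1]$ is at least $4\zeta W-v>2\zeta W+\gamma$. In both cases, Jensen's inequality and $P(s+\gamma)\ge2^\gamma P(s)$ give a ratio of at least $2^{\gamma-1}$. Now let $W\to\infty$.
\end{IEEEproof}

\section{Conclusion}

For sources with known packet sizes on a link that allows pausing, causality costs at most a constant factor in energy and an additive speed of order $\Lambda$. This determines the optimal competitive ratio at a given load up to a fixed polynomial, for every increasing, convex and superlinear power function. For peak speed with many light sources, the additive cost is asymptotically exactly $\Lambda$. For energy we have not determined the coefficient of $\Lambda$. In the exponent of the ratio for the Shannon function it lies between $1$ and $3$, and it is at most $2+o(1)$ for light sources. Links on which a transmission cannot be paused also remain open.

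\appendices

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

A \emph{bulk source} of size $Z$ and window $[r,d]\subset[0,T)$ has packet size $Z$, a threshold $D\ge T$ and initial deadline $d$. It generates a single packet, at time $r$. Its only effect is that $Z$ bits must be sent within $[r,d]$. Its load $Z/D$ can be made arbitrarily small.

\subsection{Part 1}

Let $W=\min\{S,\Lambda\}/4$, $\eta=W/S\le1/4$ and $T=1+2\eta$. Sources $1$ and $2$ have packet size $W$, threshold $1$ and initial deadline $2\eta$. Source $3$ is a bulk source of size $S(1-3\eta)$, window $[2\eta,1-\eta]$ and load at most $\Lambda/2$. The total load is at most $\Lambda$.

For $\{j,j'\}=\{1,2\}$, define the input $\sigma_j$ as follows. Source $j$ generates packets at $0$, $\eta$ and $1$. Source $j'$ generates packets at $0$ and $1-\eta$. Offline, we send five packets back to back at speed $S$:
\begin{itemize}
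\item the first packet of $j'$, in $[0,\eta]$;
\item the second packet of $j$, in $[\eta,2\eta]$;
\item the bulk packet, in $[2\eta,1-\eta]$;
\item the last packet of $j'$, in $[1-\eta,1]$;
\item the last packet of $j$, in $[1,1+\eta]$.
\end{itemize}
This is feasible, so $E^\star(\sigma_j)\le(1+\eta)P(S)$.

A causal policy behaves identically on the two inputs before time $\eta$. Let $\beta_i\le W$ be the number of bits of source $i$ that it sends by then, and let $\beta=\beta_1+\beta_2$. On $\sigma_j$, Proposition \ref{prop:feas} forces it to deliver by time $1+\eta$ the bulk packet, both packets of $j'$, and the last two packets of $j$. Here the packet generated at $\eta$ is needed because the one generated at $1$ cannot be delivered by time $1$. So in $[\eta,1+\eta]$ the policy sends at least
\[
S(1-3\eta)+4W-\beta_{j'}=S+W-\beta_{j'}
\]
bits. Its speed $s(t)$ therefore satisfies
\[
\int_0^{1+\eta}(s(t)-S)^+\,dt\ \ge\ (\beta-W)^++W-\beta_{j'} .
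\]
The average of the right side over $j$ is $(\beta-W)^++W-\beta/2\ge W/2$.

We have $P(s)\ge P(S+(s-S)^+)-P(S)$. Apply Jensen's inequality over time, over $j$ and over the policy's randomness to get
\[
\frac{E_\pi(\sigma_1)+E_\pi(\sigma_2)}2\ge(1+\eta)\Big[P\Big(S+\frac{W}{2(1+\eta)}\Big)-P(S)\Big].
\]
Since $W/(2(1+\eta))\ge\min\{S,\Lambda\}/10$, the first claim follows.

Thus $P(S+\min\{S,\Lambda\}/10)\le(\CR^\star(\Lambda)+1)P(S)$ for every $S>0$. Ten successive steps of this form add at least $\min\{S,\Lambda\}$ to $S$. Hence $\Gamma(\Lambda)\le(\CR^\star(\Lambda)+1)^{10}$.

\subsection{Part 2}

Choose $\lambda\in(0,\Lambda)$ with $R<2^\lambda$. Let $S>4\lambda$ be large, $\eta=\lambda/S$ and $T=1+\eta$. Source $1$ has packet size $\lambda$, threshold $1$ and initial deadline $1-\eta$. Source $2$ is a bulk source of size $S-\lambda$, window $[0,1]$ and load at most $\Lambda-\lambda$.

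In $\sigma_1$, source $1$ generates packets at $0$ and $1-2\eta$. It suffices to send the second one in $[1-2\eta,1-\eta]$, and the bulk packet in the rest of $[0,1]$. So $E^\star(\sigma_1)\le P(S)$.

In $\sigma_2$, source $1$ generates packets at $0$ and $1-\eta$. Now both must be delivered, so $S+\lambda$ bits must be sent by time $1$. Sending the bulk packet between them, all at speed $S+\lambda$, is feasible. So $E^\star(\sigma_2)\le P(S+\lambda)$.

Suppose $\CR_\pi\le R$. Let $v$ be the expected average speed of $\pi$ on $[0,1-2\eta]$, which is the same for both inputs. On $\sigma_1$, Jensen's inequality gives $(1-2\eta)P(v)\le RP(S)$. Since $R<2^\lambda$, there is a $\gamma>0$, depending only on $R$ and $\lambda$, such that $v\le S+\lambda-\gamma$ whenever $S$ is large. On $\sigma_2$, the expected average speed on $[1-2\eta,1]$ is then at least
\[
\frac{S+\lambda-(1-2\eta)v}{2\eta}\ge S+\lambda+\frac{\gamma}{4\eta}.
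\]
Hence $R\ge E_\pi(\sigma_2)/P(S+\lambda)\ge2\eta\,2^{\gamma/(4\eta)}$. The right side tends to infinity with $S$, which is a contradiction for large $S$.

\section{Proofs of Theorem \ref{thm:peak}, Part 2, and Theorem \ref{thm:light}}\label{app:light}

\subsection{The Jobs}

Fix an integer $K\ge3$. For a source with threshold $D$, let $H$ be the integer power of two with $K\le D/H<2K$, and let $M=\lfloor D/H\rfloor-1$. Then
\[
K-1\le M\le2K-2,\qquad(M+1)H\le D<(M+2)H .
\]
Sources with the same pair $(H,M)$ form a \emph{class}. For each class, divide time into \emph{blocks} $[jH,(j+1)H]$, $j\ge0$, and divide each block into $K$ equal \emph{slots}. Assign the sources of the class one at a time to the residue modulo $M$ that has the least total packet size so far. A source uses the blocks whose index $j$ has its residue.

In the $k$th of these blocks, $k\ge1$, the source is given one slot $[x_k,y_k]$. Let $p_k$ be its latest generation time that is at most $x_k$. Put $x_0=0$ and $p_0=t_0$, and let $e_k=p_k+D$ for $k\ge0$. Slot $k+1$ is chosen at time $x_k$, when $e_k$ is known. Among the slots of the source's next block that do not contain $e_k$ in their interior, take the one to which the class has assigned the least total size so far. Simultaneous choices are made one at a time. By construction, for all $k\ge0$,
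\begin{equation}\label{eq:slots}
y_{k+1}\le x_k+D,\qquad\text{and either } y_{k+1}\le e_k\text{ or }e_k\le x_{k+1}.
\end{equation}
We create two kinds of jobs.
\begin{itemize}
\item If $k\ge1$ and $y_k<T$, then \emph{poll} $k$ is the packet generated at $p_k$, with window $[x_k,y_k]$.
\item If $k\ge0$, $e_k\le x_{k+1}$ and $e_k<T$, then \emph{patch} $k$ is the packet generated at $\nu(p_k)$. Its window is the request $[\nu(p_k),e_k]$, which lies in $[x_k,x_{k+1}]$.
\end{itemize}
Each job is known at its release time. If its packet has already been delivered, the node stays silent during the time that EDF gives to the job.

Finishing these jobs within their windows satisfies \eqref{eq:aoi}. To see this, let $g$ be a generation time with $g+D<T$. Let $k\ge0$ be least with $x_{k+1}\ge\nu(g)$, so that $p_k\le g<p_{k+1}$. If $y_{k+1}\le g+D$, then poll $k+1$ delivers a newer packet in time. This is the case when $g>p_k$, since then $g\ge x_k$ and \eqref{eq:slots} applies. The only other case is $g=p_k$ and $y_{k+1}>e_k$. Then patch $k$ exists by \eqref{eq:slots}, and it delivers a newer packet by $g+D$.

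\subsection{The Total Size of the Polls}

\begin{lemma}\label{lem:polls}
For every $\epsilon>0$ there are $K$ and $\delta>0$ such that, in every $\delta$-light system, the polls with windows in any interval of length $L$ have total size at most $(1+\epsilon)\Lambda L$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=K(K+1)/(K-1)^2$, and note that $(M+2)/M\le(K+1)/(K-1)\le\kappa$. We split the classes into three groups.

If $H>KL$, the slots are longer than $L$, so the class contributes nothing.

If $H\le L/(2K^2)$, every source $i$ of the class has $D_i\le L/K$. It has at most $L/(MH)+2$ polls in the interval. Their total size is at most $\lambda_iD_i\,(L/(MH)+2)\le(\kappa+2/K)\lambda_iL$.

The remaining classes have at most $2+3\log_2K\le3K$ values of $H$ and at most $K$ values of $M$, so there are at most $3K^2$ of them. Consider one with load $\Lambda_c$, total packet size $U\le(M+2)H\Lambda_c$ and largest packet size $\omega\le2KH\delta\Lambda$. Each residue receives total size at most $U/M+\omega$. Each source takes the least loaded of at least $K-1$ slots, so each slot receives at most
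\[
\frac{U/M+\omega}{K-1}+\omega\le\frac{U}{M(K-1)}+2\omega\le\frac HK\big(\kappa\Lambda_c+4K^2\delta\Lambda\big).
\]
A slot has length $H/K$, so the class contributes at most $(\kappa\Lambda_c+4K^2\delta\Lambda)L$.

The total is at most $(\kappa+2/K+12K^4\delta)\Lambda L$. Take $K$ large, and then $\delta$ small.
\end{IEEEproof}

\subsection{Completing the Proofs}

The windows of the patches of one source are requests with disjoint interiors. By Proposition \ref{prop:feas}, a feasible schedule sends a whole packet of that source in each of them. So for an input in $\Sigma(S)$, the patches of all sources with windows in $[a,b]$ have total size at most $S(b-a)$. By Lemmas \ref{lem:polls} and \ref{lem:edf}, EDF at speed $S+(1+\epsilon)\Lambda$ finishes all jobs within their windows. This proves part 2 of Theorem \ref{thm:peak}.

For Theorem \ref{thm:light}, suppose that patches $k<k'$ of one source have windows in $[a,b]\subset[0,T)$. Then $x_{k+1}\ge e_k\ge a$. Also $x_k\le\nu(p_k)\le p_{k+1}$, so
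\[
y_{k+1}\le x_k+D\le e_{k+1}\le e_{k'}\le b .
\]
Thus poll $k+1$ has its window in $[a,b]$. Among the patches of a source in $[a,b]$, we can therefore charge the last to $C(a,b)$ and the others to distinct polls in $[a,b]$. By Lemma \ref{lem:polls},
\[
V(a,b)\le C(a,b)+2(1+\epsilon)\Lambda(b-a).
\]
This is \eqref{eq:count} with $B=2(1+\epsilon)\Lambda\le3\Lambda$. Use the speed rule of Section \ref{sec:policy} with this $B$. Step 2 of Section \ref{sec:proof} gives feasibility and the energy bound. Then \eqref{eq:shannon} and Lemma \ref{lem:avg} give the ratio $56\cdot2^B$.

\section{Proof of Theorem \ref{thm:peak}, Part 3}\label{app:peaklb}

Let $m\ge3$ be an integer, $S=4m^3$, $\eta=1/S$, $h=m\eta$ and $T=1+h$. There are $m$ \emph{small} sources with packet size $1$, threshold $1$ and initial deadline $h$. There is also a bulk source (Appendix \ref{app:lb}) with window $[h,1-\eta]$, whose size and threshold both equal $S(1-\eta-h)$. Each source has load $1$, so the total load is $m+1$.

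We show that peak speed $S+m-2$ is not enough. Taking $m$ large and scaling all sizes and speeds by $\Lambda/(m+1)$ then proves the claim.

\paragraph{The input} Fix a deterministic causal policy with peak speed $S+m-2$. All small sources generate a packet at time $0$ and are initially unmarked. For $k=1,\dots,m-1$, every unmarked small source generates a packet at time $k\eta$. Among them, one with the most bits sent during $[0,k\eta]$ is then marked and named $i_k$. The small source that is never marked is named $i_0$. Finally, for $0\le k\le m-1$, source $i_k$ generates a last packet at time $1+(k-1)\eta$.

\paragraph{An offline schedule} For $0\le k\le m-1$, send the packet of $i_k$ generated at $k\eta$ in $[k\eta,(k+1)\eta]$, and send its last packet in $[1+(k-1)\eta,\,1+k\eta]$. Send the bulk packet in $[h,1-\eta]$. This schedule is feasible and has speed $S$ throughout $[0,T']$, where $T'=1+(m-1)\eta$. So the input lies in $\Sigma(S)$. The schedule sends two packets per small source, and $ST'$ bits in all.

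\paragraph{The policy before time $h$} Suppose the policy is feasible on this input. It delivers a packet of each small source by time $h$. Fix one such packet per source and call its bits \emph{useful}. The policy sends at most $(S+m)h=m+1/(4m)$ bits in $[0,h]$, so at most $1/(4m)$ of them are not useful.

Let $1\le k\le m-1$. At most $m-k+1/(4m)$ bits are sent in $[k\eta,h]$, so at least $k-1/(4m)$ useful bits are sent by time $k\eta$. The sources $i_1,\dots,i_{k-1}$ account for at most $k-1$ of them. By the choice of $i_k$, at least $3/(4m)$ bits of $i_k$ are sent by time $k\eta$. This exceeds $1/(4m)$, so some of these bits are useful. Hence the useful packet of $i_k$ was generated before $k\eta$.

\paragraph{Counting transmissions} For $k\ge1$, source $i_k$ generated a packet at $(k-1)\eta$. A newer one must therefore be delivered by $1+(k-1)\eta$, and only the packet generated at $k\eta$ can serve. The last packet of $i_k$ must in turn be delivered by $1+k\eta$. So the policy delivers three packets of $i_k$ by time $T'$.

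Source $i_0$ generated a packet at $(m-1)\eta$, so its last packet is due by $T'$, in addition to its useful packet. Including the bulk packet, the policy sends at least $ST'+m-1$ bits in $[0,T']$. But $(m-2)T'<m-1$, so this is impossible at speed $S+m-2$.

The construction uses only finitely many inputs. A randomized policy that is feasible with probability one on each of them has a realization that is feasible on all of them, which we have just ruled out.

\end{document}
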